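# How Well Can a Replicated Training Pipeline Be Placed? Sharp Thresholds at One Half and Two Thirds of the Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pipelined training job runs at the pace of its slowest stage replica, and that pace depends on which replicas share a server. Luo, Liu, Lee and Shroff build a cluster scheduler around the best achievable per-iteration time, regard this quantity as intractable, and estimate it with a heuristic. We ask how well it can be approximated in their cost model. On an empty cluster, with the server size part of the input, the answer depends on the fraction of the GPUs that the job needs. Up to one half, there is a polynomial-time approximation scheme. Beyond one half, every constant ratio below 2 is NP-hard, and we achieve ratio 4 up to two thirds. Beyond two thirds, every constant ratio is NP-hard. For fragmented clusters we give a $(1+\epsilon)$-approximation that may use $1+\epsilon$ times as many GPUs per server as the optimum is allowed. For a job with $n$ replicas it runs in time $n^{O_\epsilon(\log\log n)}$, and in polynomial time if the server capacities are within a constant factor of each other.

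## I. Introduction

Large neural networks are trained by cutting the model into a pipeline of stages and replicating each stage over several GPUs. Links inside a server are much faster than links between servers, so the placement of the replicas determines the speed of the job.

Luo et al. [1] give an explicit formula for the per-iteration time $\alpha$ of such a job. Its minimum over all placements, $\alpha^{\min}$, appears in the competitive ratio of their scheduler A-SRPT. An estimate of $\alpha^{\min}$ orders the queue and decides which jobs wait for a better placement. The estimate comes from Heavy-Edge, a greedy graph-cutting rule with no proved guarantee. We ask: *how well can $\alpha^{\min}$ be approximated?* Three difficulties arise.

*1)* The objective is the cost of the worst replica. One badly placed replica slows the whole job, so bounds on total traffic do not suffice.

*2)* A good placement may spread many consecutive stages over the same servers. It need not cut the pipeline into consecutive segments.

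*3)* Choosing which replicas stay together is coupled with packing the resulting groups into servers.

Let the job have $n$ replicas, and let the cluster have $G$ GPUs, $g$ per server. Every placement is within a factor $\Lambda\ge g$ of optimal, where $\Lambda$ is $g$ times the ratio of intra-server to inter-server bandwidth. Our contributions are as follows.

- For an empty cluster and jobs with $n\le\gamma G$, where $\gamma$ is fixed and $g$ is part of the input, we locate both thresholds exactly (Theorems 1, 2 and 4). For fixed $g$, the problem can be solved exactly in polynomial time.

| Fraction $\gamma$ | Polynomial-time ratio | Impossible unless P = NP |
|---|---|---|
| $0<\gamma\le 1/2$ | $1+\epsilon$ | time polynomial in $n$ and $1/\epsilon$ |
| $1/2<\gamma\le 2/3$ | $4$ | any constant below $2$ |
| $2/3<\gamma\le 1$ | $\Lambda$ | ratio $\Lambda/2$ |

- For fragmented clusters, we come within $1+\epsilon$ of the optimal time using a factor $1+\epsilon$ of extra room on each server (Theorem 3). The running time is polynomial for comparable capacities and $n^{O_\epsilon(\log\log n)}$ in general.

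- We show that Heavy-Edge can lose a factor of about $\Lambda/2$, even on a job with 16 replicas (Section V-A).

## II. Background and Related Work

**1) Pipeline Planning:** PipeDream [2], Tarnawski et al. [3] and Luo et al. [4] choose the stages of a pipeline by dynamic programming. Archer et al. [5] show that choosing stages for a general computation graph is NP-hard and has no fully polynomial approximation scheme. In [1] and here, the stages and their replication are given, and the replicas must be grouped into servers. We know of no earlier nontrivial approximation guarantee for the objective of [1].

**2) Graph Partitioning:** Andreev and Räcke [6] show that the total cut of a perfectly balanced partition has no finite approximation ratio unless P = NP. Our Lemma 7 is a padded form of their reduction from 3-Partition. With $1+\epsilon$ slack and equal capacities, Feldmann and Foschini [7] match the optimal total cut on trees by tracking the rounded sizes of components. We use that idea in Lemma 4, together with the standard trimming of multi-objective path lists (see [13]).

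For unequal capacities, the algorithms of [8], [9] lose a logarithmic factor in the total cut on general graphs and a constant factor in capacity. Min-max objectives have been studied per part [10] and, without capacities, per vertex [11]. None of these results bounds $\alpha$, which is a per-vertex objective with capacities and an additional AllReduce term.

## III. System Model

### A. Mapping a Job to a GPU Cluster

There are $M$ servers with $g\ge2$ GPUs each, and $G=Mg$. The bandwidths satisfy $B_{\rm intra}\ge B_{\rm inter}$, and $\Lambda=gB_{\rm intra}/B_{\rm inter}$. The job has $S$ stages. Stage $s$ has $k_s\geq1$ replicas, and $n=\sum_s k_s\le G$.

A *mapping* assigns a vector $x^m\in\mathbb N^S$ to each server $m$, with $\sum_m x^m_s=k_s$ and load $|x^m|=\sum_s x^m_s\le g$. A positive entry $x^m_s$ is a *share* of stage $s$. A stage is *whole* if it has one share, and *split* otherwise.

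### B. Characterization of the Per-Iteration Time

On a server with vector $x$, a stage $s$ with $x_s\ge1$ takes time

$$\beta_s(x)=p_s+R_s(x_s)+w_{s-1}(k_{s-1}-x_{s-1})+w_s(k_{s+1}-x_{s+1}).\tag{1}$$

Here $w_0=w_S=0$, and the AllReduce time is

$$R_s(y)=H_s/y\quad(y<k_s),\qquad R_s(k_s)=H_s/\Lambda .$$

The time $\alpha$ of a mapping is the maximum of (1) over all shares.

This is Eq. (7) of [1] with its terms collected. In the notation of [1], a replica of stage $s$ exchanges $e_s=2d^{out}_s/k_{s+1}$ data with each replica of stage $s+1$. Put $D_s=w_{s-1}k_{s-1}+w_sk_{s+1}$. Then

$$w_s=\frac{(\Lambda-1)e_s}{B_{\rm intra}},\qquad H_s=\frac{2g(k_s-1)h_s}{k_sB_{\rm inter}},\qquad p_s=p_s^f+p_s^b+\frac{D_s}{\Lambda-1}.$$

Conversely, nonnegative numbers $p_s,w_s,H_s$ come from an instance of [1] whenever $p_s\ge D_s/(\Lambda-1)$, and $H_s=0$ for $k_s=1$. All our hard instances satisfy these conditions.

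Since shares are at most $g\le\Lambda$, adding replicas to a server never increases (1). We call this *monotonicity*. Moreover,

$$p_s+H_s/\Lambda\le\beta_s(x)\le p_s+H_s+D_s\le\Lambda(p_s+H_s/\Lambda).\tag{2}$$

So every mapping is a $\Lambda$-approximation.

### C. The GPU Mapping Problem

The task is to find a mapping whose time is close to the minimum $\alpha^{\min}$. A mapping names a GPU for every replica, so "polynomial" means polynomial in $n$ and in the bit length of the data. We omit the latter from our bounds.

We may assume $M\le n$. On an empty cluster we may also assume $g<n$, since a job that fits on one server is best placed there. Formula (1) takes $O(Sn^3)$ values, which we call the *candidates*.

## IV. GPU Mapping Algorithms

### A. Basic Idea

A *piece* is a nonzero vector in $\mathbb N^S$ of size at most $g$ whose support is an interval of stages. A *tiling* is a multiset of pieces with sum $(k_1,\dots,k_S)$. Its *time* is the value of $\alpha$ when every piece has a server to itself. Its *width* is the largest number of pieces that contain the same two consecutive stages. By monotonicity, packing the pieces into servers gives a mapping that is no slower than the tiling.

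Near-optimal tilings turn out to have bounded width, so they can be found by searching for a path. The regimes differ in how much control over the piece sizes is needed. Up to half of the cluster, any tiling can be packed. Up to two thirds, only pieces larger than about $g/3$ matter. With extra room on each server, approximate counts of the piece sizes suffice.

### B. Jobs That Need at Most Half of the Cluster

Fix $0<\epsilon\le1$ and put $q_\epsilon=\lceil2+2/\epsilon\rceil$.

**Lemma 1.** *The server vectors of any mapping of time $\alpha$ can be cut into pieces that form a tiling of width at most $q_\epsilon$ and time at most $(1+\epsilon)\alpha$.*

See Appendix A for the proof.

**Lemma 2.** *Given $q$, $T$ and $c\le g$, one can build an acyclic digraph whose source–sink paths describe exactly the tilings of width at most $q$, time at most $T$ and piece sizes at most $c$. Paths have at most $2n$ arcs, and each arc lists the sizes of the pieces that it completes. The construction takes time $(c+1)^{O(q)}\,\mathrm{poly}(n)$. For $q=n$ it takes time $n^{O(c^4)}$.*

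See Appendix B for the proof.

**Theorem 1.** *On an empty cluster with $n\le G/2$, a mapping of time at most $(1+\epsilon)\alpha^{\min}$ can be found in time $g^{O(1/\epsilon)}\,\mathrm{poly}(n)$. For fixed $g$ and any $n\le G$, an optimal mapping can be found in polynomial time.*

*Proof.* Apply Lemma 2 with $q=q_\epsilon$ and $c=g$, and take the least candidate $T$ for which a source–sink path exists. By Lemma 1, $T\le(1+\epsilon)\alpha^{\min}$. Pack the tiling by First Fit. Any two servers that it opens hold more than $g$ replicas together. Opening more than $M$ servers would therefore imply $n>Mg/2$.

For fixed $g$, take $q=n$. Cutting an optimal mapping at its zero entries gives a tiling of time $\alpha^{\min}$ that can be packed. For each candidate $T$, compute by dynamic programming on the digraph all attainable vectors that count the pieces of each size. There are at most $(n+1)^g$ such vectors. A second dynamic program, over the servers, decides which of them can be packed. ∎

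### C. Jobs That Need at Most Two Thirds of the Cluster

Beyond one half, the choice of tiling matters for packing. We avoid this choice by computing groups of replicas that *every* fast mapping must contain.

**1) The Construction:** Let $u=\lceil g/3\rceil$. Given $T$, put $\tau_s=T-p_s-H_s/\Lambda$. Write $w_{st}$ for the weight between adjacent stages $s$ and $t$.

Stage $s$ *pulls* $t$ if $w_{st}k_t>2\tau_s$, and it then *demands* $k_t-\lfloor\tau_s/w_{st}\rfloor$ replicas of $t$. The *blocks* are the connected components of the pull relation, including single stages.

A size $y\in\{1,\dots,\min(g,k_s)\}$ is *safe* for $s$ if $p_s+R_s(y)+D_s\le4T$. A number is *divisible* for $s$ if it is a possibly empty sum of safe sizes, each at most $u$. The construction has three steps.

1. If $s$ pulls a neighbor, set $y_s=k_s$.
2. Otherwise, let $y_s$ be the least $y$ such that $y$ is zero or safe, $y$ is at least every demand on $s$, and $k_s-y$ is divisible.
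3. For each block, make one piece, its *core*, from the values $y_s$, unless they are all zero. Divide the other $k_s-y_s$ replicas of each stage into one-stage pieces of safe sizes at most $u$.

**2) Theoretical Performance Analysis:**

**Lemma 3.** *Let $g\ge13$ and $T\ge\alpha^{\min}$. The construction yields a tiling of time at most $4T$, and its cores can be packed into $M$ servers.*

See Appendix C for the proof.

**Theorem 2.** *On an empty cluster with $n\le2G/3$, a mapping of time at most $4\alpha^{\min}$ can be found in polynomial time.*

*Proof.* For $g\le12$, use Theorem 1. Otherwise, run the following procedure for every candidate $T$ and return the fastest mapping found. It suffices to consider $T=\alpha^{\min}$.

Build the tiling of Lemma 3. Its pieces of size greater than $u$ are cores, so they fit into $M$ servers. A server holds at most two of them. Hence a maximum matching among the pairs that fit together finds such a packing.

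Add the remaining pieces greedily. If one fitted nowhere, every server would have load at least $g-u+1>2g/3$. This contradicts $n\le2G/3$. ∎

### D. Fragmented Clusters

Let $c_1,\dots,c_M$ be positive integers with $\sum_m c_m\ge n$, and suppose that server $m$ has at least $\lfloor(1+\epsilon)c_m\rfloor$ free GPUs. Let $\alpha^*$ be the least time of a mapping with $|x^m|\le c_m$ for all $m$. Put $\delta=\epsilon/6$ and $\kappa=4+c_{\max}/c_{\min}$. As before, we may assume $c_{\max}<n$ and keep only the $n$ largest servers.

**Lemma 4.** *Suppose that some tiling of width at most $q_\epsilon$ and time at most $T$ can be packed with loads at most $c_m$. In time $n^{O_\epsilon(1)}\kappa^{O_\epsilon(\log\log\kappa)}$ one can list tilings of time at most $T$, one of which can be packed with loads at most $(1+4\delta)c_m$.*

See Appendix D for the proof.

**Theorem 3.** *A mapping of time at most $(1+\epsilon)\alpha^*$ with loads at most $(1+\epsilon)c_m$ can be found in time $n^{O_\epsilon(1)}\kappa^{O_\epsilon(\log\log\kappa)}$.*

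*Proof.* By Lemma 1, some candidate $T\le(1+\epsilon)\alpha^*$ satisfies the hypothesis of Lemma 4. For fixed $\delta$, Hochbaum and Shmoys [12] give a polynomial-time $(1+\delta)$-approximation for makespan on machines of different speeds. Apply it to every listed tiling for every candidate, with the pieces as jobs and the $c_m$ as speeds. Since $(1+\delta)(1+4\delta)\le1+\epsilon$, the tiling promised by Lemma 4 is packed with loads at most $(1+\epsilon)c_m$. Return the fastest mapping that meets these bounds. ∎

## V. Performance Limits

### A. Heavy-Edge

Take $g=8$ and 16 unreplicated stages with $p_s=2$. Arrange them in four consecutive chains of lengths $5,4,3,4$. Weights inside the chains are close to $\Lambda-1$, and the first weight is the largest and equals $\Lambda-1$. Weights between chains are positive and close to zero.

To estimate $\alpha^{\min}$, [1] takes two empty servers. Heavy-Edge starts at the heaviest edge and grows along the pipeline, so it puts stages 1–8 on the first server. This cuts the second chain and gives a time close to $\Lambda+1$. Putting the first and third chains on one server, and the others on the second, gives a time close to 2.

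The ratio thus approaches $(\Lambda+1)/2$, however large the cluster is. The cluster simulated in [1] has $\Lambda=1920$. This is a constructed worst case, and it says nothing about typical jobs.

### B. Both Thresholds Are Sharp

The next three lemmas hold on empty clusters for any fixed bandwidths, with $g$ part of the input.

**Lemma 5.** *For every $\gamma>0$, it is NP-hard to distinguish $\alpha^{\min}\le T$ from $\alpha^{\min}\ge T+1$ on instances with $n\le\gamma G$, even if $T\le\mathrm{poly}(n)$ and all $H_s=0$.*

**Lemma 6.** *For every $\gamma>1/2$ and $0<\eta<1$, it is NP-hard to distinguish $\alpha^{\min}\le1+\eta$ from $\alpha^{\min}\ge2$ on instances with $n\le\gamma G$.*

**Lemma 7.** *For every $\gamma>2/3$, it is NP-hard to distinguish $\alpha^{\min}=2$ from $\alpha^{\min}\ge\Lambda+1$ on instances with $n\le\gamma G$, even if $g$ must exceed any given constant.*

See Appendices E–G for the proofs.

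**Theorem 4.** *Assume P ≠ NP, fix $0<\gamma\le1$, and consider empty clusters with $n\le\gamma G$.*

1. *No approximation scheme runs in time polynomial in $n$ and $1/\epsilon$.*
2. *A polynomial-time approximation scheme exists if and only if $\gamma\le1/2$. For larger $\gamma$, no constant ratio below 2 is achievable in polynomial time.*
3. *A polynomial-time constant-ratio algorithm exists if and only if $\gamma\le2/3$. For larger $\gamma$, ratio $\Lambda/2$ is not achievable in polynomial time.*

*Proof.* Part 1 follows from Lemma 5 with $\epsilon=1/(2T)$. Part 2 combines Theorem 1 and Lemma 6. Part 3 combines Theorem 2 and Lemma 7, using $\Lambda\ge g$. ∎

## VI. Discussions

▷ **Use in cluster scheduling.** For jobs that need at most half of the cluster, Theorem 1 gives A-SRPT an estimate of $\alpha^{\min}$ that is accurate to within $1+\epsilon$ and is attained by an actual mapping. A recurring job needs this computation only once. We have not implemented the algorithms or optimized their exponents.

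▷ **Other synchronization costs.** Theorems 1 and 3 use only that $R_s$ is nonnegative and nonincreasing. They therefore also cover profiled AllReduce times with these properties.

▷ **Open questions.** We do not know the best constant for $1/2<\gamma\le2/3$, which lies between 2 and 4. We also do not know whether Theorem 3 can be made polynomial for all capacity vectors.

## VII. Conclusion

In the model of [1], the best per-iteration time of a replicated pipeline on an empty cluster can be approximated arbitrarily well up to half of the cluster, and within a constant factor up to two thirds. Unless P = NP, neither range can be extended. A small amount of extra room on each server removes both thresholds.

## Appendix A: Proof of Lemma 1

Let $\sigma=\epsilon/(1+\epsilon)$. Cut each server's vector between stages $s$ and $s+1$, unless both entries are positive and at least one of $x_s>\sigma k_s$ and $x_{s+1}>\sigma k_{s+1}$ holds. Discard zero vectors. Each inequality holds on fewer than $1/\sigma$ servers, so the width is less than $2/\sigma=2+2/\epsilon$.

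A cut next to a zero entry changes no time. Any other cut raises the term $w_s(k_{s+1}-x_{s+1})$ of stage $s$ to $w_sk_{s+1}$. Since $x_{s+1}\le\sigma k_{s+1}$, the term grows by a factor of at most $1/(1-\sigma)=1+\epsilon$. The same holds for the corresponding term of stage $s+1$. No share is divided, so the other terms of (1) are unchanged. ∎

## Appendix B: Proof of Lemma 2

A piece with at least two stages is described at each of its stages $s$ by a *record* $(x^-,x,x^+,z)\in\{0,\dots,c\}^4$. The entries are its shares of stages $s-1,s,s+1$ and its total size up to and including stage $s$. We allow the records that satisfy:

- $x\ge1$ and $x^-+x^+\ge1$;
- $x^\pm\le k_{s\pm1}$, where $k_0=k_{S+1}=0$;
- $z=x$ if $x^-=0$;
- the time (1) is at most $T$.

A node is a triple $(s,\Sigma,r)$. The multiset $\Sigma$ has at most $q$ elements of $\{1,\dots,c\}^3$ and describes the pieces that continue to stage $s+1$. The number $r\le k_s$ counts the replicas of stage $s$ that are still unassigned. The source is $(0,\emptyset,0)$ and the sink is $(S,\emptyset,0)$. There are two kinds of arcs.

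*Stage arcs.* A multiset of records for stage $s$ with $\sum x\le k_s$ gives an arc from $(s-1,\Sigma,0)$ to $(s,\Sigma',k_s-\sum x)$, provided that $|\Sigma|,|\Sigma'|\le q$ and both are nodes. Here $\Sigma$ consists of the triples $(x^-,x,z-x)$ of the records with $x^->0$, and $\Sigma'$ consists of the triples $(x,x^+,z)$ of the records with $x^+>0$. The arc completes a piece of size $z$ for each record with $x^+=0$.

*Single arcs.* If a one-stage piece of stage $s$ with size $y\le\min(r,c)$ has time at most $T$, an arc from $(s,\Sigma,r)$ to $(s,\Sigma,r-y)$ completes that piece.

Every admissible tiling gives a source–sink path. Conversely, on such a path, joining consecutive records along equal triples gives an admissible tiling. A path has at most $S+n\le2n$ arcs.

A stage arc has at most $2q$ records, so there are at most $(c+1)^{8q}$ stage arcs per stage. Counting multiplicities instead gives the bound $(n+1)^{(c+1)^4}$. The multisets $\Sigma$ are counted in the same two ways. ∎

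## Appendix C: Proof of Lemma 3

Fix a mapping of time at most $T$. By (2), all $\tau_s\ge0$.

**Step 1: Every share of a split stage is safe and divisible.** Let $x$ be a share of a split stage $s$, and let $x'\le g$ be another share. Each replica of a neighboring stage is absent from at least one of their two servers. Adding the two times gives

$$2p_s+H_s/x+H_s/x'+D_s\le2T.$$

Also $2H_s/x\le2T$. Hence

$$p_s+D_s+H_s\,(3/x+1/g)\le4T .$$

So every positive integer $y\le x$ with $1/y\le3/x+1/g$ is safe, including $x$ itself.

Divide $x$ as evenly as possible into $\lceil x/u\rceil\le3$ parts, each at most $u$. With one or two parts, each is at least $x/3$ and is therefore safe. With three parts, $x\ge2u+1\ge11$ and $x>2g/3$, so $x(x-2)>6g$. Each part $y$ then satisfies

$$\frac1y\le\frac3{x-2}=\frac3x+\frac6{x(x-2)}\le\frac3x+\frac1g,$$

and is safe.

**Step 2: The cores exist and can be packed.** Suppose that $s$ pulls $t$. A server with a share of $s$ satisfies $w_{st}(k_t-x_t)\le\tau_s$. It therefore holds at least the demand, which exceeds $k_t/2$. Only one server can do so, and thus $s$ is whole.

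A stage has at most one server holding a strict majority of it. So each block with at least two stages has a *home* server, which holds a majority of each of its stages and meets all its demands. The home of a one-stage block whose stage is whole is the server of that stage.

Let $s$ be a stage that pulls no neighbor, so that $D_s\le4\tau_s$.

- If $s$ is whole, then $k_s$ is safe, and $y=k_s$ is eligible in step 2 of the construction.
- If $s$ is split and lies in a larger block, its home share is eligible by Step 1.
- If $s$ is split and forms a block by itself, then $y=0$ is eligible by Step 1.

Thus every $y_s$ is defined, and every core is contained in the vector of its home. Different cores involve different stages, so all of them fit on their homes at once.

**Step 3: The time is at most $4T$.** All shares of a stage that pulls no neighbor are safe, so their time is at most $4T$. A pulling stage $s$ is whole. It pays at most $\tau_s$ toward a neighbor that it pulls, since its core meets the demand, and at most $2\tau_s$ toward any other neighbor. Its time is at most $p_s+H_s/\Lambda+4\tau_s\le4T$.

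Divisibility is a subset-sum question on numbers at most $n$, so the construction takes polynomial time. ∎

## Appendix D: Proof of Lemma 4

Let $z_j=\delta c_{\min}(1+\delta)^j$, and let $d$ be least with $z_d>c_{\max}$. Then $d=O_\epsilon(\log\kappa)$. For $0\le j<d$, *class* $j$ consists of the pieces with size in $[z_j,z_{j+1})$. Pieces smaller than $z_0$ are *tiny*.

Let $L$ be least with $(1+\delta)^{L-1}\ge1/\delta$, so that $z_{j+1}\le\delta z_{j+L}$. Define

$$W_j=\sum_{m:\,c_m\ge z_j}c_m\quad(j\ge0),\qquad \eta_j=\frac{\delta\max(W_{j+L},1)}{d\,W_j}\quad(j<d).$$

Note that $\eta_j\le\delta$. Let the tiling in the hypothesis have $N_j^*$ pieces of class $j$. They lie on servers with $c_m\ge z_j$, so $N_j^*z_j\le W_j$ and $N_j^*\le W_j$.

**Step 1: Approximate counts suffice.** Consider a tiling with piece sizes at most $c_{\max}$ and class counts $N_j\le(1+\eta_j)N_j^*$. Put up to $N_j^*$ of its class-$j$ pieces in the places of the original ones. This gives loads at most $(1+\delta)c_m$.

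At most $\eta_jN_j^*$ *surplus* pieces of class $j$ remain. If $W_{j+L}=0$, there are none, since $\eta_jN_j^*\le\delta/d<1$. Otherwise their total size is at most

$$\eta_jN_j^*z_{j+1}\le2\delta W_{j+L}/d.$$

As $W$ is nonincreasing, the surplus of all classes $j'\ge j$ has total size at most $2\delta W_{j+L}$.

Place the surplus pieces from the largest class down. When a piece of class $j$ is placed, some server with $c_m\ge z_{j+L}$ has received less than $2\delta c_m$ of surplus. Put the piece there; its size is at most $\delta c_m$. All loads stay at most $(1+4\delta)c_m$.

Finally, put each tiny piece on a server with load below $c_m$. One exists because $n\le\sum_m c_m$, and its load stays at most $(1+\delta)c_m$.

**Step 2: Finding such counts.** Build the digraph of Lemma 2 with $q=q_\epsilon$ and $c=c_{\max}$. Let $t=\lceil\log_2 2n\rceil$ and $\theta_j=(1+\eta_j)^{1/t}$. Each path has a vector $(N_j)$ that counts the pieces it completes, with entries at most $n$. Its *cell* records, for each $j$, either that $N_j=0$ or the value $\lfloor\log_{\theta_j}N_j\rfloor$.

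Start with all paths of at most one arc. In each of $t$ rounds, form all concatenations of two stored paths, and keep one for each pair of endpoints and each cell. By induction, after round $i$ every path with at most $2^i$ arcs has a stored counterpart with the same endpoints whose $j$th count is at most $\theta_j^{\,i}$ times as large. So the final source–sink list contains a tiling as in Step 1.

Coordinate $j$ of a cell takes $O((\ln n)^2/\eta_j)$ values. The product telescopes:

$$\prod_{j<d}\frac1{\eta_j}=\Big(\frac d\delta\Big)^d\prod_{j<\min(L,d)}W_j\le\Big(\frac d\delta\Big)^d n^{2L}.$$

Also $(\ln n)^{2d}\le(2d)!\,n$, by the power series of $e^{\ln n}$. Hence the number of cells is at most

$$n^{2L+1}(d/\delta)^{O(d)}=n^{O_\epsilon(1)}\kappa^{O_\epsilon(\log\log\kappa)}.$$

The running time is polynomial in this number and in the size of the digraph. ∎

## Appendix E: Proof of Lemma 5

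We reduce from Bin Packing, which is strongly NP-complete [14]: do positive integers $z_1,\dots,z_N$ fit into $r$ bins of capacity $B$? Put

$$E=2+5N+B,\qquad K=rE,\qquad g=K+E,\qquad u_i=z_i+1 .$$

Take any $M\ge r$ for which $n\le\min(\gamma,1)G$. The pipeline is $F,C_0,Z_0$, followed by $A_i,Y_i,C_i,Z_i$ for $i=1,\dots,N$. All $H_s$ are zero.

| Stage | Replicas | Weight to next stage | Requirement on each server hosting the stage |
|---|---|---|---|
| $F$ | $rK$ | $1$ | $x(C_0)\ge1$ |
| $C_0$ | $r$ | $g+1$ | $x(F)+(g+1)x(Z_0)\ge K+g+1$ |
| $Z_0$ | $r$ | $1$ | $(g+1)x(C_0)+x(A_1)\ge g+2$ |
| $A_i$ | $r$ | $g+1$ | $x(Z_{i-1})+(g+1)x(Y_i)\ge g+1$ |
| $Y_i$ | $2r-1$ | $u_i$ | $(g+1)x(A_i)+u_ix(C_i)\ge g+1+u_i$ |
| $C_i$ | $r$ | $1$ | $u_ix(Y_i)+x(Z_i)\ge2u_i+1$ |
| $Z_i$ | $r+u_i$ | $1$ | $x(C_i)+x(A_{i+1})\ge2$ |

The last stage $Z_N$ has no next stage and no requirement.

Each requirement has the form $w_{s-1}x_{s-1}+w_sx_{s+1}\ge\theta_s$; put $\theta_s=0$ for $Z_N$. Set $T=2\max_sD_s$ and $p_s=T-D_s+\theta_s\ge D_s$. By (1), a share has time at most $T$ if its requirement holds, and at least $T+1$ otherwise.

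Suppose that all requirements hold. Since $rK>(r-1)g$, at least $r$ servers host $F$. Each holds a replica of $C_0$, so there are exactly $r$ of them, each with $x(C_0)=1$. We follow these $r$ servers along the pipeline.

As $x(F)\le g$, the requirement of $C_0$ forces $x(Z_0)\ge1$ on each server, and hence $x(Z_0)=1$. It then forces $x(F)\ge K$, and hence $x(F)=K$. The requirement of $Z_0$ gives $x(A_1)=1$.

Assume inductively that $x(A_i)=1$ on each server. The requirement of $A_i$ gives $x(Y_i)\ge1$, and that of $Y_i$ gives $x(C_i)=1$. Sum the requirement of $C_i$ over the $r$ servers. The left side is at most

$$u_i(2r-1)+r+u_i=r(2u_i+1).$$

So all $r$ inequalities are tight, and these servers hold all of $Y_i$ and $Z_i$. Since $u_i\ge2$, the pair $(x(Y_i),x(Z_i))$ is $(2,1)$ or $(1,u_i+1)$. Exactly one server has the second pair, and we assign item $i$ to it. For $i<N$, the requirement of $Z_i$ now gives $x(A_{i+1})=1$.

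The load of a server is $K+2+5N$ plus the sizes of its items. This is at most $g$ exactly when its items sum to at most $B$. Conversely, a bin packing defines these same shares, and they satisfy every requirement. All numbers are polynomially bounded. ∎

## Appendix F: Proof of Lemma 6

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [14, SP17]. The input consists of positive integers $a_i,b_i,t_i$ for $1\le i\le N$, with $\sum a_i+\sum b_i=\sum t_i$. The question is whether the $a$'s can be paired with the $b$'s so that the sums form the multiset of the $t$'s.

Let $U$ be one more than the largest of all $a_i+b_j$ and all $t_i$. For a large constant $C\ge8$, put $h=CU$, $g=2h-1$ and $M=(C+2)N^2$. Every stage has $H_s=k_s$ and $p_s=D_s/(\Lambda-1)$. The pipeline consists of the following components, joined by zero weights.

- **Switches.** For each pair $(i,j)$, there are three stages with $h$, $U+a_i$ and $h+2U+b_j$ replicas. The two weights are $1/h$ and $1/(h+2U+b_j)$. The middle stage thus pays 1 for each neighboring stage that is entirely absent.
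- **Plugs.** Let the multiset $\mathcal E$ contain, for each $i$, $N-1$ copies of $U+a_i$, $N-1$ copies of $2U+b_i$, one copy of $0$, and one copy of $3U+t_i$. For each of the $2N^2$ elements $e\in\mathcal E$, there is one stage with $h-1-e\ge h-4U$ replicas.
- **Pads.** There are $CN^2$ stages with $h+4U$ replicas each.

A switch is *off* if its middle stage joins the left stage, and *on* if it joins the right stage. Its two groups then exceed $h$ by

$$(U+a_i,\ 2U+b_j)\ \text{ if off},\qquad(0,\ 3U+a_i+b_j)\ \text{ if on}.$$

In either case, the excesses of all switches sum to $3UN^2+N\sum t_i$, which is also the sum of $\mathcal E$. Hence $n=2N^2g+CN^2(h+4U)$, and $n/G\to1/2$ as $C\to\infty$.

Suppose that a mapping has time below 2. Every stage is whole, because a share of at most $k_s/2$ has AllReduce time at least 2. Every middle stage is with one of its neighbors. The outer stages of the switches and the pads are $M$ stages, each larger than $g/2$, so each server holds exactly one of them.

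No plug fits beside a pad, and two plugs do not fit beside an outer stage. So each of the $2N^2$ groups is with exactly one plug, and its excess is at most the value $e$ of that plug. The totals agree, so the multiset of excesses equals $\mathcal E$.

The four kinds of excess lie in the disjoint ranges $\{0\}$, $(U,2U)$, $(2U,3U)$ and $(3U,4U)$. Comparing each range with $\mathcal E$ shows that the switches that are on use exactly the multisets $\{a_i\}$ and $\{b_j\}$, and that their sums form $\{t_i\}$. This is a solution.

Conversely, given a solution, turn on the switches of its $N$ pairs. Put each group with a plug of matching excess, and give each pad its own server. A middle stage has time at most $1+2U/g+2/(g-1)=1+O(1/C)$. Every other stage has time at most $(h+4U)/g+O(1/C)\le1$ for large $C$. Choose $C$ according to $\gamma$ and $\eta$. ∎

## Appendix G: Proof of Lemma 7

We reduce from 3-Partition, which is strongly NP-complete [14]: can positive integers $z_1,\dots,z_{3r}$ with sum $rB$ be divided into triples of sum $B$? For a large constant $C$, put $K=CB$, $g=3K+B$ and $M=(C+1)r$.

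The pipeline consists of chains of unreplicated stages with $p_s=2$. Weights are $\Lambda-1$ inside a chain and zero between chains. There is an item chain of length $K+z_i$ for each $i$, and there are $Cr$ pad chains of length $2K+B$. As $C\to\infty$, we have $g\to\infty$ and $n/G\to2/3$.

A mapping has time 2 if it keeps every chain on one server, and time at least $\Lambda+1$ otherwise. A pad chain fits with no other chain. So all chains can be kept intact exactly when the item chains, of total length $rg$, fill the other $r$ servers. Four item chains do not fit on one server. Such a packing is therefore precisely a division into triples of sum $B$. ∎
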